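# The exact over-relaxation threshold of a regularized gradient-projection scheme for constrained convex minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian's regularized viscosity scheme takes an over-relaxed gradient-projection step and then projects onto the constraint set a second time. We ask how large the relaxation factor $\omega>1$ may be. For solvable problems whose convex objective has an $L$-Lipschitz gradient on the whole Hilbert space, and for step sizes $0<\gamma<2/L$, we find the threshold in closed form. It equals $2-(\sqrt{2/(2-\gamma L)}-1)^2$ if $\gamma L\le\sqrt5-1$, and $2/(\gamma L)$ otherwise. Below the threshold the scheme converges strongly, provided that the viscosity weights tend to zero, have infinite sum and dominate the regularization parameters. Above it the scheme can cycle on a quadratic problem in dimension at most three. The case of equality is not decided. An application to the split feasibility problem is included.

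**MSC:** 47H09; 47J25; 65K05; 90C25

**Keywords:** gradient-projection algorithm; over-relaxation; regularization; viscosity method; Lyapunov function; split feasibility problem

## 1 Introduction

The gradient-projection algorithm [1] minimizes a convex function $f$ over a closed convex set $C$ by iterating $P_C(I-\gamma\nabla f)$. It contains the CQ algorithm [2] for the split feasibility problem [3]. If $\nabla f$ is $L$-Lipschitz and $0<\gamma<2/L$, this mapping is a convex combination of the identity and a nonexpansive mapping. Xu [4] based a convergence theory on this fact.

Ceng, Ansari and Yao [5] and Tian [6] iterated the nonexpansive part itself. Tian's scheme combines it with Tikhonov regularization, the viscosity method [7, 8] and an outer projection onto $C$. The nonexpansive part is an over-relaxed gradient-projection step, with factor $\omega=4/(2+\gamma L)$ in the limit. This value comes from an estimate for compositions of averaged mappings. How far can it be increased before the scheme stops converging?

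The sharper composition estimate of Ogura and Yamada [9, 10] allows $\omega<2-\gamma L/2$. That estimate is tight for general averaged mappings [11]. Condat, Kitahara, Contreras and Hirabayashi [12] obtained the range $\omega<2$ when $f$ is quadratic and $\gamma L\le1$, but for the iteration without the outer projection. We know of no result beyond $2-\gamma L/2$ for the scheme with both projections.

In this paper we show that its threshold is $\omega^*(\gamma L)$, where

$$
\omega^*(\ell)=\begin{cases}2-\left(\sqrt{\dfrac{2}{2-\ell}}-1\right)^2,&0<\ell\le\sqrt5-1,\\[2mm] 2/\ell,&\sqrt5-1\le \ell<2.\end{cases}\tag{1}
$$

The two branches meet at the golden ratio, and $\omega^*(\ell)>2-\ell/2$ throughout. For $\gamma=1/L$, the factor in [6] is $4/3$, the bound from [9, 10] is $3/2$, and the threshold is $2\sqrt2-1\approx1.828$. Quadratic objectives are already the worst case, and comparison with [12] shows that the outer projection can itself destroy convergence. We assume that $f$ is convex and smooth on the whole space, and we leave aside the case $\omega=\omega^*(\gamma L)$.

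The convergence proof combines inequalities between several iterates and tests them on the unit circle. This technique goes back to Zames and Falb [13] and was developed for optimization algorithms in [14]. We also use the forward-backward envelope [15]. Constructing counterexamples from prescribed cycles is in the spirit of [16].

## 2 Preliminaries

Let $H$ be a real Hilbert space, $C\subseteq H$ a nonempty closed convex set, and $P_C$ the metric projection onto $C$. Let $f:H\to\mathbb R$ be convex and differentiable with an $L$-Lipschitz gradient, $L>0$.

**Lemma 2.1** [17] *The mapping $P_C$ is nonexpansive. A point $p\in C$ equals $P_Cx$ if and only if $\langle x-p,p-y\rangle\ge0$ for all $y\in C$.*

**Lemma 2.2** [17] *For all $x,y\in H$,*
$$
\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|x-y\|^2 .
$$
*If $0<\gamma<2/L$, then $P_C(I-\gamma\nabla f)$ is nonexpansive, and its fixed points are the minimizers of $f$ on $C$.*

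**Lemma 2.3** [17] *Let $G:C\to C$ be nonexpansive with $\operatorname{Fix}(G)\neq\emptyset$, and let $x_n\in C$ satisfy $x_n-Gx_n\to0$. Then every weak sequential cluster point of $\{x_n\}$ lies in $\operatorname{Fix}(G)$. If also $\lim\|x_n-z\|$ exists for each $z\in\operatorname{Fix}(G)$, then $\{x_n\}$ converges weakly.*

**Lemma 2.4** [8] *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-t_n)a_n+t_n\delta_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup\delta_n\le0$. Then $a_n\to0$.*

**Lemma 2.5** (Matrix Fejér–Riesz theorem [18]) *If the square matrix $F(\zeta)=\sum_{|j|\le2}F_j\zeta^j$ is Hermitian positive semidefinite for all $|\zeta|=1$, then $F(\zeta)=A(\zeta)^*A(\zeta)$ there, for some matrix polynomial $A(\zeta)=A_0+A_1\zeta+A_2\zeta^2$.*

A real quadratic form can be evaluated on vectors of any real Hilbert space by replacing products with inner products. Nonnegative forms remain nonnegative, since they are sums of squares. We use this convention for $H$, and for $\mathbb C$ with $\langle a,b\rangle=\operatorname{Re}(a\bar b)$. The following consequence of Lemma 2.5 is standard in control theory.

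**Lemma 2.6** *Let $q$ be a quadratic form on $(\mathbb R^m)^3$ such that $q(z,\zeta z,\zeta^2z)\le0$ for all $z\in\mathbb C^m$ and $|\zeta|=1$. Then there is a quadratic form $q_0$ on $(\mathbb R^m)^2$ such that*
$$
q(z_0,z_1,z_2)\le q_0(z_0,z_1)-q_0(z_1,z_2),\qquad z_0,z_1,z_2\in H^m.
$$

*Proof* Let $(B_{ij})_{0\le i,j\le2}$ be the symmetric block matrix of $q$. Apply Lemma 2.5 to $-\sum B_{ij}\zeta^{j-i}$ and put $B'_{ij}=B_{ij}+\operatorname{Re}(A_i^*A_j)$. The form $q'$ with blocks $B'_{ij}$ satisfies $q'\ge q$. Comparing coefficients gives
$$
B'_{02}=0,\qquad B'_{01}+B'_{12}=0,\qquad B'_{00}+B'_{11}+B'_{22}=0.
$$
Hence $q'=q_0(z_0,z_1)-q_0(z_1,z_2)$ with $q_0(a,b)=a^TB'_{00}a+2a^TB'_{01}b-b^TB'_{22}b$. □

## 3 Main results

We study the problem
$$
\min_{x\in C}f(x),\tag{2}
$$
and assume that its solution set $S$ is nonempty. Let $f^*$ be the minimum value. Fix $0<\gamma<2/L$ and a contraction $h:C\to H$ with constant $\rho\in[0,1)$. Put $f_\alpha=f+\frac\alpha2\|\cdot\|^2$. For $x_0\in C$, $\theta_n\in(0,1)$ and $\alpha_n\ge0$, consider
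$$
x_{n+1}=P_C[\theta_nh(x_n)+(1-\theta_n)T_nx_n],\qquad T_n=(1-\omega_n)I+\omega_nP_C(I-\gamma\nabla f_{\alpha_n}).\tag{3}
$$
The explicit scheme of [6] is the case $\omega_n=4/(2+\gamma(L+\alpha_n))$.

For a fixed $\omega>1$, write
$$
g(x)=\gamma\nabla f(x),\quad p(x)=P_C(x-g(x)),\quad e(x)=x-p(x),\quad T=I-\omega e,\quad U=P_CT.
$$
By Lemma 2.2, $e$ is monotone and $2$-Lipschitz, and it vanishes exactly on $S$.

Let $x\in C$ and $a=x-Ux$. Lemma 2.1, applied to $Ux=P_CTx$ with $y=x$ and with $y=p(x)$, gives $\langle a-\omega e(x),a\rangle\le0$ and $\langle a-\omega e(x),a-e(x)\rangle\le0$. The second inequality says that $\|a-\frac{\omega+1}2e(x)\|\le\frac{\omega-1}2\|e(x)\|$. Therefore
$$
\|x-Ux\|^2\le\omega\langle e(x),x-Ux\rangle,\qquad \|e(x)\|\le\|x-Ux\|\le\omega\|e(x)\|.\tag{4}
$$

### 3.1 Construction of a Lyapunov function

In this subsection, for $x\in C$, we write $x_k=U^kx$, $g_k=g(x_k)$, $p_k=p(x_k)$, $e_k=e(x_k)$ and
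$$
\mathbf z_k=(x_{k+1}-x_k,\ e_k,\ g_{k+1}-g_k)\in H^3 .
$$

**Proposition 3.1** *Let $1<\omega<\omega^*(\gamma L)$. There is a quadratic form $q_0$, depending only on $\omega$ and $\gamma L$, such that $V(x)=q_0(\mathbf z_0,\mathbf z_1)$ satisfies*
$$
V(Ux)\le V(x)-\|g(Ux)-g(x)\|^2,\qquad x\in C.
$$

*Proof* The function $\omega^*$ is a decreasing bijection from $(0,2)$ onto $(1,2)$. Choose $\ell>\gamma L$ with $\omega=\omega^*(\ell)$, and put $\lambda=\omega-1\in(0,1)$.

(1°) *Ten inequalities.* Set
$$
\eta_k=\frac{x_k-x_{k+1}}{\omega}-e_k,\quad a_{ij}=\langle e_i-g_i,p_i-p_j\rangle,\quad b_{ij}=\langle g_i,x_i-x_j\rangle-\frac{\|g_i-g_j\|^2}{2\ell}.
$$
Since $\omega\eta_k=Tx_k-x_{k+1}$, Lemma 2.1 gives $\langle\eta_k,x_{k+1}-y\rangle\ge0$ for $y\in C$. It also gives $a_{ij}\ge0$. Lemma 2.2 gives $b_{ij}\ge\gamma f(x_i)-\gamma f(x_j)$. Thus the following quantities are nonnegative:
$$
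\begin{aligned}
I_1&=a_{01}+a_{10},& I_2&=a_{02}+a_{21}+a_{10},\\
I_3&=b_{01}+b_{10},& I_4&=b_{02}+b_{20},\\
I_5&=b_{02}+b_{21}+b_{10},& I_6&=\langle\eta_0,x_1-p_0\rangle,\\
I_7&=\langle\eta_0,x_1-p_1\rangle,& I_8&=\langle\eta_0,x_1-p_2\rangle,\\
I_9&=\langle\eta_0,x_1-x_3\rangle,& I_{10}&=\langle\eta_1,x_2-x_0\rangle.
\end{aligned}
$$
Moreover, $I_3\ge(\frac1{\gamma L}-\frac1\ell)\|g_1-g_0\|^2$.

Each $I_j$ is unchanged if a constant vector is added to all $x_k,p_k$, or to all $g_k$. It is therefore a quadratic form in $\mathbf z_0,\mathbf z_1,\mathbf z_2$. It suffices to find weights $w_j\ge0$, with $w_3>0$, such that $q=\sum w_jI_j$ satisfies the hypothesis of Lemma 2.6. A positive multiple of the resulting $q_0$ then has the required property.

(2°) *The form on the unit circle.* For $|\zeta|=1$, write
$$
\zeta=c+i\sigma,\qquad u=1+c,\qquad v=1-c,
$$
so that $\sigma^2=uv$, $|1+\zeta|^2=2u$ and $|1-\zeta|^2=2v$. By continuity we may assume $\zeta\ne1$. Every sequence $\mathbf z_k=\zeta^kz$, $z\in\mathbb C^3$, then arises from
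$$
x_k=\omega\zeta^ky,\qquad g_k=\zeta^kg,\qquad p_k=\zeta^kp,\qquad p=(\zeta+\lambda)y+\eta,
$$
with $y,g,\eta\in\mathbb C$. Here $\eta_k=\zeta^k\eta$. Since $2(1-\zeta)+(1-\bar\zeta^2)=2v(2+\bar\zeta)$, the value of $q$ is
$$
\widehat q=\operatorname{Re}\big[M((1-\zeta)y-\eta-g)\bar p+\omega Ng\bar y+(\omega R\zeta y-\Pi p)\bar\eta\big]-\frac{\operatorname{Re}N}{\ell}|g|^2,\tag{5}
$$
where
$$
\begin{aligned}
M&=2v[w_1+w_2(2+\bar\zeta)],& N&=2v[w_3+2uw_4+w_5(2+\bar\zeta)],\\
\Pi&=w_6+w_7\zeta+w_8\zeta^2,& R&=w_6+w_7+w_8+w_9(1-\zeta^2)+w_{10}(1-\bar\zeta^2).
\end{aligned}
$$
We show that $\widehat q\le0$ for suitable weights on each branch of (1).

(3°) *The case $\ell\ge\sqrt5-1$.* Here $1/\ell=\omega/2$ and $\lambda^2+\lambda\le1$. Put $\beta=\min\{2\lambda,1\}$ and $\varrho=2\lambda-\beta$. Take
$$
\begin{gathered}
w_1=w_7=2-2\beta,\qquad w_2=w_8=\beta,\qquad \omega w_3=\lambda w_6=2-4\lambda+\beta\lambda,\\
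w_4=\beta/\omega,\qquad w_5=\varrho/\omega,\qquad w_9=0,\qquad w_{10}=2\lambda/\omega.
\end{gathered}
$$
The number $2-4\lambda+\beta\lambda$ equals $2(1-\lambda)^2$ or $2-3\lambda$, so it is positive. With $B=2+\beta\lambda-\varrho+2\beta c$, we have
$$
\begin{gathered}
M=2v(2+\beta\bar\zeta),\qquad \omega N=\bar M(1+\lambda\bar\zeta)=2v(B+\varrho u-i\varrho\sigma),\\
\bar M+\Pi=2(\lambda^{-1}-\bar\zeta),\qquad \omega R=(\bar M+\Pi)(1+\lambda\bar\zeta).
\end{gathered}
$$
Substitute $g=(1-\zeta)y-\psi$ in (5). The terms in $y\bar\eta$ cancel by the last identity, and we obtain
$$
\widehat q=-2v\varrho\left|\sigma y-\tfrac i2(1+\bar\zeta)\psi\right|^2-vB|\psi|^2+\operatorname{Re}(M\psi\bar\eta)-2(\lambda^{-1}-c)|\eta|^2.
$$
Hence $\widehat q\le0$ provided that
$$
2B(\lambda^{-1}-c)-v|2+\beta\zeta|^2\ge0.\tag{6}
$$
If $\beta=2\lambda$, then $2B=|2+\beta\zeta|^2$, and (6) follows from $\lambda<1$. If $\beta=1$, the left side of (6) is
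$$
2(3-\lambda+2c)(\lambda^{-1}-c)-(1-c)(5+4c).
$$
This is affine in $c$. It is positive at $c=1$, and at $c=-1$ it equals $2(1-\lambda-\lambda^2)/\lambda\ge0$. So (6) holds.

(4°) *The case $\ell<\sqrt5-1$.* Put
$$
s=\sqrt{1-\ell/2},\qquad t=1-s,\qquad \tau=s^2+s-1.
$$
Then $(\sqrt5-1)/2<s<1$, $0<\tau<s$, $s^2\omega=s+\tau$ and $s^2\lambda=2s-1$. Take
$$
\begin{gathered}
w_1=w_7=0,\quad w_2=1,\quad w_5=\frac{\lambda t}{\omega},\quad w_3=\frac t{1+s}-w_5,\quad 2w_4=\frac{1+2s}{1+s}-w_5,\\
w_8=1-s\tau,\qquad w_6=2(s+\tau)-w_8,\qquad w_9=s\tau,\qquad w_{10}=2t.
\end{gathered}
$$
All weights are nonnegative, and $w_3>0$ because $\lambda/\omega<1/2<1/(1+s)$. Define
$$
\begin{gathered}
D=t+(1+2s)u,\qquad Y=t+(3\tau+2)u-i\tau\sigma,\\
Z=(1-\zeta)(2+\zeta),\qquad J=-s\bar Z+\tau[(2s-1)(1+\zeta)-2\bar\zeta].
\end{gathered}
$$
Now $M=2v(2+\bar\zeta)$ and $N=2v(\frac D{1+s}-iw_5\sigma)$. Substitution gives
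$$
\begin{aligned}
\operatorname{Re}[M(1-\zeta)(\bar\zeta+\lambda)]&=-2v^2(t^2+2s^2u)/s^2,\\
\operatorname{Re}(M+\Pi)&=2[(1+s)^2-u+s\tau uv],\\
M(1-\zeta)+\omega R\zeta-(\bar M+\Pi)(\zeta+\lambda)&=2v\zeta J/s,\\
\omega\bar N-\bar M(\zeta+\lambda)&=\frac{2v(1-\zeta)}{s(1+s)}Y.
\end{aligned}
$$
Let $X=2v\zeta y/s$. By the first three identities, the terms of (5) without $g$ sum to
$$
-\tfrac12(t^2+2s^2u)|X|^2-2[(1+s)^2-u+s\tau uv]|\eta|^2+\operatorname{Re}(JX\bar\eta).
$$
By completing the square and using the fourth identity, the terms with $g$ sum to at most
$$
\frac{\ell}{4\operatorname{Re}N}|\omega\bar Ny-\bar Mp|^2=\frac t{2D}|YX+(1+s)Z\eta|^2 .
$$
Consequently,
$$
2D\widehat q\le-u\big[G_1|X|^2+G_2|\eta|^2-2\operatorname{Re}(G_3X\bar\eta)\big],\tag{7}
$$
where
$$
\begin{aligned}
uG_1&=D(t^2+2s^2u)-t|Y|^2,\\
uG_2&=4D[(1+s)^2-u+s\tau uv]-t(1+s)^2|Z|^2,\\
uG_3&=DJ+t(1+s)Y\bar Z.
\end{aligned}\tag{8}
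$$
To expand (8), use $v=2-u$, $|Z|^2=4+14u-8u^2$ and
$$
\begin{aligned}
J={}&2(\tau-s)+[(2s-3)\tau-3s]u+2su^2+i\sigma[s+(2s+1)\tau-2su],\\
Y\bar Z={}&2t+(3t+4\tau+4)u+(14\tau+6-2t)u^2-(8\tau+4)u^3\\
&-i\sigma[t+2\tau+(6\tau+2-2t)u-(8\tau+4)u^2].
\end{aligned}
$$
With $m=t^2+\tau(4s^2-1)>0$ and $m'=t^2+\tau(10s^2+6s-4)$, the result is
$$
\begin{aligned}
G_1&=t^2(2s^3-2s+1)+2smu,\\
G_2&=(-8s^4+22s^3+50s^2-2s-14)+[4-8s+4s\tau(5s-1)]u-4s\tau(1+2s)u^2,\\
G_3&=-2t^2(3\tau+1+u)-(m'-2mu)(1+\bar\zeta).
\end{aligned}
$$
The polynomials $2s^3-2s+1$ and $G_2|_{u=0}$ increase on $[0.6,1]$, and there they exceed $1/5$ and $6$, respectively. In particular $G_1>0$. It remains to prove that
$$
\Delta(u)=G_1G_2-|G_3|^2\ge0,\qquad0\le u\le2.
$$

The function $\Delta$ is a cubic polynomial with leading coefficient
$$
-8s^2\tau(1+2s)m-8m(m-t^2)<0.
$$
When $u^2\Delta$ is expanded by (8), the two terms without a factor $D$ cancel. Since $D|_{u=0}=t\neq0$, the linear polynomial $D$ divides $\Delta$. Thus $\Delta/D$ is a concave quadratic polynomial. As $D>0$ on $[0,2]$, only the endpoints need to be checked.

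At $u=0$, we use $0<t(3\tau+1)=5s-3s^3-2\le\frac{10\sqrt5}9-2<\frac12$. It gives
$$
\Delta(0)>t^2\big[\tfrac65-4t^2(3\tau+1)^2\big]>0.
$$
At $u=2$, we have $G_1\ge4sm\ge2s\tau$, because $4s^2-1>1/2$. Also $G_2=6(1+s)(s+\tau)\ge12(1+s)\tau$ and $G_3=-6(1+s)t\tau$. Since $s>0.6$ and $t<0.4$,
$$
\Delta(2)\ge12(1+s)\tau^2[2s-3(1+s)t^2]>0.
$$
So $\widehat q\le0$ by (7). □

**Proposition 3.2** *Let $1<\omega<\omega^*(\gamma L)$. There are a function $W:C\to\mathbb R$ and a constant $K$ such that, for all $x,x'\in C$ and $z\in S$:*

(i) $W(Ux)\le W(x)-\|e(x)\|^2$;

(ii) $W(x')\le W(x)+K(\|e(x)\|\|x'-x\|+\|x'-x\|^2)$;

(iii) $0\le W(x)\le K\|e(x)\|\|x-z\|$.

*Proof* Abbreviate $g=g(x)$, $p=p(x)$ and $e=e(x)$. The forward-backward envelope is
$$
E(x)=\min_{y\in C}\big\{\gamma f(x)+\langle g,y-x\rangle+\tfrac12\|y-x\|^2\big\}=\gamma f(x)-\langle g,e\rangle+\tfrac12\|e\|^2.
$$
Put $\kappa=\frac1\omega-\frac12>0$ and
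$$
W=\frac2\kappa(E-\gamma f^*)+\frac1{\kappa^2}V.
$$

(i) Take $y=p$ in the minimum defining $E(x')$, and use $\gamma f(x')\le\gamma f(x)+\langle g(x'),x'-x\rangle$. This gives
$$
E(x')\le E(x)-\langle g(x')-g,e\rangle+\langle e,x'-x\rangle+\tfrac12\|x'-x\|^2.\tag{9}
$$
For $x'=Ux$, it follows from (4) that
$$
E(Ux)-E(x)\le\|g_1-g_0\|\|e\|-\kappa\|e\|^2\le\frac1{2\kappa}\|g_1-g_0\|^2-\frac\kappa2\|e\|^2.
$$
Proposition 3.1 now yields (i).

(ii) The components of $\mathbf z_0,\mathbf z_1$ are Lipschitz functions of $x$. Their norms are bounded by a constant times $\|e\|$, by (4) and the resulting estimate
$$
\|e(Ux)\|\le(1+2\omega)\|e(x)\|.\tag{10}
$$
So $V$ satisfies an inequality of the form (ii), and $|V(x)|\le K\|e\|^2$. By (9), $E$ also satisfies an inequality of the form (ii).

(iii) Convexity and Lemma 2.1 give
$$
E(x)-\gamma f^*\le\langle g,p-z\rangle+\tfrac12\|e\|^2\le\langle e,p-z\rangle+\tfrac12\|e\|^2\le\langle e,x-z\rangle.
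$$
Since $\|e\|\le2\|x-z\|$, the upper bound follows.

Lemma 2.2 gives $E(x)\ge\gamma f(p)+\frac{1-\gamma L}2\|e\|^2$, so $W(x)\ge-K\|e\|^2$. Suppose first that $C$ is bounded. Then $W$ is bounded below, and (i) implies $e(U^kx)\to0$. Hence $W(x)\ge\lim_kW(U^kx)\ge0$.

In general, intersect $C$ with a closed ball containing $z,x_0,x_1,x_2,p_0,p_1$. The projections that produce $p_0,x_1,p_1,x_2$ are unchanged, and so is $f^*$. The form $q_0$ does not depend on $C$. Thus $W(x)$ is unchanged, and the bounded case applies. □

### 3.2 Convergence below the threshold

**Theorem 3.1** *Assume that $S\ne\emptyset$, $0<\gamma<2/L$ and $1<\omega<\omega^*(\gamma L)$. For every $x_0\in C$, the sequence*
$$
x_{n+1}=P_C\big[(1-\omega)x_n+\omega P_C(x_n-\gamma\nabla f(x_n))\big]
$$
*converges weakly to a point of $S$.*

*Proof* Proposition 3.2 gives $\sum\|e(x_n)\|^2\le W(x_0)$. For $z\in S$, the monotonicity of $e$ gives
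$$
\|x_{n+1}-z\|^2\le\|x_n-z\|^2+\omega^2\|e(x_n)\|^2.
$$
Hence $\lim\|x_n-z\|$ exists, and Lemma 2.3 applies with $G=p$. □

**Theorem 3.2** *Assume that $S\ne\emptyset$ and $0<\gamma<2/L$. Let $\{x_n\}$ be generated by (3), where*

(i) $\theta_n\to0$ *and* $\sum\theta_n=\infty$;

(ii) $\alpha_n=o(\theta_n)$;

(iii) $\omega_n\to\omega$ *with* $1<\omega<\omega^*(\gamma L)$.

*Then $\{x_n\}$ converges strongly to the unique $x^*\in S$ satisfying*
$$
\langle(I-h)x^*,z-x^*\rangle\ge0,\qquad z\in S.\tag{11}
$$

*Proof* By Lemma 2.1, (11) says that $x^*$ is the fixed point of the contraction $P_Sh$. Put
$$
e_n=e(x_n),\qquad r_n=\|x_n-x^*\|,\qquad c_n=\langle h(x^*)-x^*,x_n-x^*\rangle.
$$
Below, $n$ is large enough that $1<\omega_n<2$, and $K$ denotes constants independent of $n$. Neither $K$ nor the $o$-terms rely on boundedness of $\{x_n\}$.

(1°) *Estimate of the distance.* Let $y_n=x_n-\omega_ne_n$. Then $\|T_nx_n-y_n\|\le2\gamma\alpha_n\|x_n\|$ and $\|e_n\|\le2r_n$. So $x_{n+1}=P_C(y_n+\theta_nb_n)$, where
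$$
\|b_n\|\le K(1+r_n),\qquad\|b_n-(h(x_n)-x_n)\|\le2\|e_n\|+o(1)(1+r_n).
$$
Since $h$ is a $\rho$-contraction,
$$
\langle b_n,y_n-x^*\rangle\le-(1-\rho)r_n^2+c_n+K\|e_n\|(1+r_n)+o(1)(1+r_n^2).
$$
The monotonicity of $e$ gives $\|y_n-x^*\|^2\le r_n^2+4\|e_n\|^2$. Expand $\|y_n+\theta_nb_n-x^*\|^2$ and use $2K\theta_n\|e_n\|(1+r_n)\le\|e_n\|^2+K^2\theta_n^2(1+r_n)^2$. We get
$$
r_{n+1}^2\le[1-2(1-\rho)\theta_n]r_n^2+5\|e_n\|^2+2\theta_nc_n+o(\theta_n)(1+r_n^2).\tag{12}
$$

(2°) *Estimate of $W$.* We have
$$
\|x_{n+1}-Ux_n\|\le|\omega_n-\omega|\|e_n\|+K\theta_n(1+r_n).
$$
Proposition 3.2(i), (ii), estimate (10) and Young's inequality give, for large $n$,
$$
W(x_{n+1})\le W(x_n)-\tfrac34\|e_n\|^2+K\theta_n^2(1+r_n^2).
$$
By Proposition 3.2(iii), $\theta_nW(x_n)\le\frac14\|e_n\|^2+K\theta_n^2r_n^2$. Therefore
$$
W(x_{n+1})\le(1-\theta_n)W(x_n)-\tfrac12\|e_n\|^2+o(\theta_n)(1+r_n^2).\tag{13}
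$$

(3°) *Conclusion.* Let $a_n=r_n^2+12W(x_n)$. Since $W\ge0$, inequalities (12) and (13) imply, for large $n$,
$$
a_{n+1}\le[1-(1-\rho)\theta_n]a_n+\theta_n\Big[2c_n-\frac{\|e_n\|^2}{\theta_n}+o(1)\Big].\tag{14}
$$
As $2c_n\le\frac{1-\rho}2a_n+K$, induction shows that $\{a_n\}$ is bounded. Hence $\{x_n\}$ is bounded.

Suppose that $2c_n-\|e_n\|^2/\theta_n\ge\varepsilon>0$ along a subsequence. Then $e_n\to0$ along it. By Lemma 2.3, a further subsequence converges weakly to some $z\in S$. There $c_n\to\langle h(x^*)-x^*,z-x^*\rangle\le0$, a contradiction. So the last bracket in (14) has nonpositive upper limit. Lemma 2.4 gives $a_n\to0$, and thus $x_n\to x^*$. □

**Remark 3.1** For objectives that are convex and smooth on $H$, Theorem 3.2 contains [6, Theorem 3.2]. It does not need the conditions $\sum|\theta_{n+1}-\theta_n|<\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$ imposed there. For averaged mappings, the removal of such conditions is familiar from [19].

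### 3.3 Cycles above the threshold

**Theorem 3.3** *Let $0<\gamma<2/L$ and $\omega>\omega^*(\gamma L)$. There are a polytope $C\subset\mathbb R^d$ with $d\le3$, a convex quadratic function $f$ with an $L$-Lipschitz gradient, and distinct points $x^\pm\in C$ such that $Ux^\pm=x^\mp$.*

*Moreover, for every contraction $h$ there is $\varepsilon>0$ with the following property. If $\theta_n,\alpha_n,|\omega_n-\omega|\le\varepsilon$ for all $n$, and $x_0\in C$ satisfies $\|x_0-x^+\|\le\varepsilon$, then the iterates $x_1,x_2,x_3,\dots$ of (3) are $x^-,x^+,x^-,\dots$.*

*Proof* By continuity, it suffices to arrange that $P_C$ equals $x^\mp$ on a neighborhood of $Tx^\pm$. Put $\ell=\gamma L$.

If $\ell\ge\sqrt5-1$, take $C=[-1,1]$, $f(x)=Lx^2/2$ and $x^\pm=\pm1$. Then $Tx^\pm=\pm(1-\omega\ell)$, and $\omega\ell>2$ gives the assertion.

Now let $\ell<\sqrt5-1$, and put
$$
s=\sqrt{1-\ell/2},\qquad r=\frac{1-s}{1+s},\qquad c=\frac{r(2+s)}s.
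$$
Since $s^2+s>1$, we have $0<c<1$. Choose unit vectors $a,b\in\mathbb R^2$ with $\langle a,b\rangle=c$. Let $P_0$ be the orthogonal projection onto $\mathbb R(a+b)$, so that $P_0a=(a+b)/2$. For $\delta,K>0$, define in $\mathbb R^2\times\mathbb R$
$$
\begin{gathered}
x^\pm=(\pm a,\delta),\qquad p^\pm=(\mp rb,0),\qquad C=\operatorname{conv}\{x^+,x^-,p^+,p^-\},\\
f(y,y_3)=\tfrac L2\big(\|P_0y\|^2+(y_3+K)^2\big).
\end{gathered}
$$
The data are invariant under $(y,y_3)\mapsto(-y,y_3)$, so we only consider $x^+$.

(1°) *The inner projection.* We have
$$
\nu:=x^+-g(x^+)-p^+=\big(s^2a-(1-s^2-r)b,\ \delta-\ell(\delta+K)\big).
$$
The identity $s^2c=1-s^2-r$ gives $\langle\nu,p^+-p^-\rangle=0$. For any fixed $\delta>0$, we also have $\langle\nu,p^+-x^\pm\rangle>0$ once $K$ is large. Then $p(x^+)=p^+$ by Lemma 2.1.

(2°) *The outer projection.* It follows that
$$
\mu:=Tx^+-x^-=(-w,-\omega\delta),\qquad w=\omega(a+rb)-2a.
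$$
Write $\omega^*=\omega^*(\ell)=(s^2+2s-1)/s^2$. Then
$$
\begin{aligned}
\langle w,a-rb\rangle&=\omega(1-r^2)-2(1-rc)=\frac{4s}{(1+s)^2}(\omega-\omega^*)>0,\\
\langle w,b\rangle&>\omega^*r-(2-\omega^*)c=\frac{2r(s^2+s-1)}{s^3}>0.
\end{aligned}
$$
Hence $\langle w,a\rangle$ and $\langle w,a+rb\rangle$ are positive too. For small $\delta$ we obtain
$$
\langle\mu,x^--x^+\rangle=2\langle w,a\rangle>0,\qquad\langle\mu,x^--p^\pm\rangle=\langle w,a\mp rb\rangle-\omega\delta^2>0.
$$
Fix such a $\delta$, and then choose $K$ as in (1°). These three strict inequalities persist under small changes of $\mu$. By Lemma 2.1, $P_C$ equals $x^-$ near $Tx^+$. □

**Remark 3.2** Let $\gamma L\le1$ and $\omega^*(\gamma L)<\omega<2$. On the example above, $x_{n+1}=Tx_n$ converges to a minimizer by the result for quadratic objectives in [12], whereas $x_{n+1}=P_CTx_n$ cycles. The failure is therefore caused by the projection that restores feasibility.

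**Remark 3.3** For $C=H$, the mapping $U$ is a gradient step of length $\omega\gamma$, whose usual convergence condition is $\omega\gamma L<2$. By Theorems 3.1 and 3.3, for a given $\omega>1$ this condition suffices for all solvable constrained problems if and only if $\omega\le(1+\sqrt5)/2$.

## 4 Application to the split feasibility problem

Let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. The split feasibility problem [3] asks for a point
$$
x\in C\quad\text{with}\quad Ax\in Q.\tag{15}
$$
Let $S$ be the set of minimizers on $C$ of $f(x)=\frac12\|Ax-P_QAx\|^2$. If (15) is consistent, then $S$ is its solution set. Scheme (3) becomes
$$
x_{n+1}=P_C\Big[\theta_nh(x_n)+(1-\theta_n)\Big((1-\omega_n)x_n+\omega_nP_C\big[x_n-\gamma A^*(I-P_Q)Ax_n-\gamma\alpha_nx_n\big]\Big)\Big].\tag{16}
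$$

**Theorem 4.1** *Assume that $S\ne\emptyset$ and $0<\gamma<2/\|A\|^2$. Let $h:C\to H_1$ be a contraction, and suppose that $\theta_n\to0$, $\sum\theta_n=\infty$, $\alpha_n=o(\theta_n)$ and*
$$
\omega_n\to\omega,\qquad1<\omega<\omega^*(\gamma\|A\|^2).
$$
*Then (16) converges strongly to the point $x^*=P_Sh(x^*)$, which solves (15) whenever (15) is consistent. The bound $\omega^*(\gamma\|A\|^2)$ cannot be increased on the class of problems with $S\neq\emptyset$, inconsistent ones included.*

*Proof* The function $f$ is convex on $H_1$, and its gradient $A^*(I-P_Q)A$ is $\|A\|^2$-Lipschitz [2]. Theorem 3.2 gives the convergence. Each objective in the proof of Theorem 3.3 has the form $\frac L2\operatorname{dist}(x,F)^2$, where $F$ is a point or a line. This is the function $f$ associated with $A=\sqrt L\,I$ and $Q=\sqrt L\,F$, which proves the last assertion. □
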